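\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\newcommand{\ldm}{\Lambda_{\mathrm{DM}}}
\newcommand{\lbr}{\lambda_{\mathrm{break}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A Short Proof of the Breakaway Structure in a Simple Offloading System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the offloading system of Jeff and Modiano, in which Poisson arrivals receive exponential service at a local server and then at a faster cloud server. A static policy splits the jobs, and the capacity of each server, between a cloud-heavy and a local-heavy service mode. Jeff and Modiano described the delay-optimal assignment at low and high loads by first solving two auxiliary optimization problems. We prove the same description, with the same hypotheses and thresholds, without solving either problem. The proof compares spare capacities through one elementary inequality and uses neither derivatives nor convexity. With one further lemma, we also show that the breakaway point is unique. If the cloud is the bottleneck of the cloud-heavy mode, there is a single arrival rate below which the optimal policy uses only that mode, and above which it sends some jobs to the other.
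\end{abstract}

\section{Introduction}\label{sec:intro}
Applications such as language-model inference can divide each request between a user's device and the cloud. The cloud is faster, but it becomes congested as traffic grows. An operator must therefore decide at what load the device should take on more of the work.

Several queueing models address this decision. Bahrami and Ashtiani~\cite{BA} analyzed delay and throughput in mobile edge computing through a queueing network. Jeff and Modiano studied queue-dependent mode assignment in~\cite{JMdyn} and static assignment with partitioned servers in~\cite{JM}. The static problem has classical relatives. Kleinrock~\cite{Kle} obtained a square-root rule for dividing capacity among queues, and a similar rule governs the division of traffic among parallel servers; see Bell and Stidham~\cite{BS}. Smith and Whitt~\cite{SW} studied the gain from merging separate service systems.

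Our subject is the main result of~\cite{JM}, the description of the optimal assignment in its Theorems~4--8. At low loads, all jobs use the cloud-heavy mode. If the cloud is the bottleneck of that mode, the optimal policy \emph{breaks away} from it at high loads. The proof in~\cite{JM}, the only one we know of, has four stages. It minimizes the delay of an auxiliary tunable-mode system, computes the optimal server partitions, rewrites the resulting delay as a tunable-mode delay plus an overhead, and concludes by convexity.

We show that neither optimization is needed. A queue has no more spare capacity than the server it belongs to, and this bounds the delay under every partition at once. Subtracting the delay of a single mode leaves a product of two factors whose signs can be read off. The lower bound and the idea of comparing against it are due to~\cite{JM}, as is the use of instability to exclude a mode at high loads. Our contribution is the direct derivation of the bound and the sign test, which together replace the four stages.

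The same inequality gives a further result. A single critical load is described in~\cite{JM} and appears in its numerical study, but the theorems there do not rule out several switches at intermediate loads. We prove that, once the optimal policy has left exclusive use of the cloud-heavy mode, it never returns.

\begin{remark}[Scope]
All results concern the static two-mode model of Section~\ref{sec:model}, with the cloud faster than the local server. The only outside result we use is the textbook delay formula for exponential queues in tandem. No result of~\cite{JM} is assumed.
\end{remark}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prelim} derives the inequality and the sign test. Section~\ref{sec:stability} identifies the stability region. Section~\ref{sec:assignment} proves the main theorem and the uniqueness of the breakaway point. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} sums up. The optimal partitions, which we never use, are recovered in the Appendix.

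\section{System Model}\label{sec:model}
We use the \emph{dual-mode} system in the canonical parameters of~\cite{JM}, and write $\bar z=1-z$. Jobs arrive as a Poisson process of rate $\lambda>0$. They visit a local server of capacity $\mu_0>0$ and then a cloud server of capacity $K\mu_0$, where $K>1$. Service mode $i$ (SM$i$) performs a fraction $f_i$ of a job's work locally, where $0\le f_1<f_2\le1$. With a whole server at its disposal, SM$i$ has the local and cloud service rates
\[
\mu_{li}=\mu_0/f_i,\qquad \mu_{ci}=K\mu_0/\bar f_i .
\]
A zero denominator means an infinite rate, so that the stage is skipped. Service times are independent and exponential.

An \emph{operating point} is a triple $(p,\alpha,\beta)\in[0,1]^3$. Each job independently joins SM1 with probability $p$, and SM2 otherwise. Each mode has its own queue at each server. SM1 owns the fractions $\alpha$ and $\beta$ of the local and cloud servers, and SM2 owns the rest.

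\subsection{Delay}
Each of the four queues $q$ receives mean work $w_q$ per arriving job and is left with \emph{spare capacity} $s_q$:
\begin{align*}
w_{l1}&=pf_1, & s_{l1}&=\alpha\mu_0-\lambda w_{l1},\\
w_{l2}&=\bar pf_2, & s_{l2}&=\bar\alpha\mu_0-\lambda w_{l2},\\
w_{c1}&=p\bar f_1, & s_{c1}&=\beta K\mu_0-\lambda w_{c1},\\
w_{c2}&=\bar p\bar f_2, & s_{c2}&=\bar\beta K\mu_0-\lambda w_{c2}.
\end{align*}
A tandem of exponential servers with rates $\nu_1,\nu_2$ and Poisson input of rate $r>0$ is stable exactly when $r<\min\{\nu_1,\nu_2\}$. Its mean delay is then $1/(\nu_1-r)+1/(\nu_2-r)$~\cite{BG}. Each mode is such a tandem, so the mean delay of a job is
\begin{equation}\label{eq:delay}
T=\sum_q t_q,\qquad
t_q\coloneqq\begin{cases}
0, & w_q=0,\\
w_q/s_q, & w_q>0,\ s_q>0,\\
\infty, & \text{otherwise.}
\end{cases}
\end{equation}
This is the objective of~\cite{JM}. As in the formulas there for $p\in\{0,1\}$, a queue without work needs no capacity.

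\subsection{Objective}
An operating point is \emph{stable} if $T<\infty$. The \emph{stability region} $\ldm$ is the set of rates at which a stable point exists. For $\lambda\in\ldm$, a point is \emph{optimal} if it minimizes $T$.

Optimal points exist. Each $t_q$, as a map into $[0,\infty]$, is continuous where $w_q>0$ and takes its least value where $w_q=0$. Hence $T$ is lower semicontinuous on the compact cube. We write $p^*(\lambda)$ for the value of $p$ at an optimal point, and every statement about $p^*(\lambda)$ applies to all optimal points.

\section{Preliminary Analysis}\label{sec:prelim}
In this section, we compare an arbitrary stable point with the two points that use a single mode.

\subsection{Spare Capacity}
Let $f\coloneqq pf_1+\bar pf_2\in[f_1,f_2]$ be the mean fraction of work done locally. The two servers have spare capacities
\[
L\coloneqq s_{l1}+s_{l2}=\mu_0-\lambda f,\quad
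C\coloneqq s_{c1}+s_{c2}=K\mu_0-\lambda\bar f .
\]
As $f$ increases, $L$ decreases and $C$ increases.

At a stable point, every $s_q$ is nonnegative and $L,C>0$. Each local denominator in~\eqref{eq:delay} is thus at most $L$, and each cloud denominator is at most $C$. Therefore
\begin{equation}\label{eq:pool}
t_{l1}+t_{l2}\ge f/L,\qquad t_{c1}+t_{c2}\ge \bar f/C .
\end{equation}

\subsection{Delay Comparison}
The points $E_1=(1,1,1)$ and $E_2=(0,0,0)$ give all jobs and all capacity to SM1 and SM2, respectively. Let $L_i,C_i$ be the values of $L,C$ at $f=f_i$. The point $E_i$ is stable exactly when $L_i,C_i>0$, and its delay is then $T_i=f_i/L_i+\bar f_i/C_i$. In that case,
\[
\frac fL-\frac{f_i}{L_i}=\frac{\mu_0(f-f_i)}{LL_i},\qquad
\frac{\bar f}{C}-\frac{\bar f_i}{C_i}=-\frac{K\mu_0(f-f_i)}{CC_i},
\]
so by~\eqref{eq:pool} every stable point satisfies
\begin{equation}\label{eq:key}
\boxed{\;T-T_i\ \ge\ \mu_0\,(f-f_i)\left(\frac1{LL_i}-\frac K{CC_i}\right).}
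\end{equation}

\begin{lemma}[Sign Test]\label{lem:test}
Let $\lambda\in\ldm$.
\begin{enumerate}[label=(\roman*)]
\item If $C_1\ge\sqrt K L_1$, then $E_1$ is optimal and $p^*(\lambda)=1$.
\item If $C_2\le\sqrt K L_2$, then $E_2$ is optimal and $p^*(\lambda)=0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take any stable point. In case (i), $f\ge f_1$ gives
\[
C\ge C_1\ge\sqrt KL_1\ge\sqrt KL>0 .
\]
Hence $E_1$ is stable and $CC_1\ge KLL_1$. Both factors in~\eqref{eq:key} are nonnegative, and both are positive unless $p=1$.

In case (ii), $f\le f_2$ gives
\[
0<C\le C_2\le\sqrt KL_2\le\sqrt KL .
\]
Hence $E_2$ is stable and $CC_2\le KLL_2$. Both factors in~\eqref{eq:key} are nonpositive, and both are negative unless $p=0$.
\end{IEEEproof}

\section{Stability Analysis}\label{sec:stability}
Spare capacities also give the stability region found in~\cite[Theorem~2]{JM}.

\begin{theorem}[Stability Region]\label{th:stability}
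A rate $\lambda>0$ lies in $\ldm$ if and only if
\[
\lambda<\lambda_{\max}\coloneqq\min\{\mu_{l1},\ \mu_{c2},\ (K+1)\mu_0\}.
\]
\end{theorem}
\begin{IEEEproof}
Stability requires $L,C>0$, that is,
\begin{equation}\label{eq:window}
1-K\mu_0/\lambda<f<\mu_0/\lambda .
\end{equation}
Conversely, if $L,C>0$, we obtain a stable point by giving each queue the capacity $\lambda w_q$ plus half of its server's spare capacity. So $\lambda\in\ldm$ exactly when the interval~\eqref{eq:window} meets $[f_1,f_2]$. This means that its right end exceeds $f_1$, its left end is below $f_2$, and it is nonempty. These are the three stated bounds.
\end{IEEEproof}

\section{Optimal Assignment Strategy}\label{sec:assignment}
Let $\theta\coloneqq1/(K+1)$ be the local server's share of the total capacity. When $f_i\le\theta$, define
\[
\lambda_i\coloneqq\frac{\mu_0(K-\sqrt K)}{1-f_i(1+\sqrt K)} .
\]
The numerator and denominator are positive because $K>1$.

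\subsection{Structure of the Optimal Assignment}
Parts (a)--(e) below are Theorems~4--8 of~\cite{JM}, in order.\footnote{The rate $\lambda=0$ is formally allowed in~\cite{JM}. At that rate, \eqref{eq:key} reads $T-T_1\ge(f-f_1)(1-1/K)/\mu_0$, so $p^*=1$, as (a) and (b) assert.}

\begin{theorem}[Optimal Assignment]\label{th:main}
In a dual-mode system with $K>1$, let $\lambda\in\ldm$.
\begin{enumerate}[label=(\alph*)]
\item If $f_1\ge\theta$, then $p^*(\lambda)=1$.
\item If $f_1<\theta$ and $\lambda\le\lambda_1$, then $p^*(\lambda)=1$.
\item If $f_1<\theta$ and $\lambda\ge K\mu_0/\bar f_1$, then $p^*(\lambda)<1$.
\item Suppose $f_1<\theta<f_2$. If $\lambda>\max\{\mu_0/f_2,K\mu_0/\bar f_1\}$, then $0<p^*(\lambda)<1$. As $\lambda\uparrow\lambda_{\max}=(K+1)\mu_0$,
\[
p^*(\lambda)\to\frac{f_2-\theta}{f_2-f_1}.
\]
\item If $f_2\le\theta$ and $\lambda\ge\lambda_2$, then $p^*(\lambda)=0$.
\end{enumerate}
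\end{theorem}
\begin{IEEEproof}
For (a), we have $C_1-KL_1=\lambda(f_1/\theta-1)\ge0$, and $L_1\ge L>0$ at any stable point. Hence $C_1\ge\sqrt KL_1$, and Lemma~\ref{lem:test} applies. Parts (b) and (e) follow from Lemma~\ref{lem:test} and the identity
\[
C_i-\sqrt KL_i=\mu_0(K-\sqrt K)(1-\lambda/\lambda_i).
\]
In (c) and (d), $C_1\le0$, so no stable point has $p=1$. In (d), also $L_2<0$, so none has $p=0$. Finally, both ends of~\eqref{eq:window} tend to $\theta$ as $\lambda\uparrow(K+1)\mu_0$. Since $p=(f_2-f)/(f_2-f_1)$, the limit follows.
\end{IEEEproof}

\subsection{Interpretation}
By Little's law, the bound~\eqref{eq:pool} corresponds to a mean of $\mu_0/L+K\mu_0/C-2$ jobs in the system. Extra load therefore costs $\mu_0/L^2$ per unit at the local server and $K\mu_0/C^2$ at the cloud. These costs agree when $C=\sqrt KL$, which is the classical square-root rule~\cite{BS}.

The first test in Lemma~\ref{lem:test} says that the cloud is no more expensive even when it carries as much work as the modes allow. Using SM2 then moves work to the dearer server, and dividing the servers between two modes cannot recover the loss.

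\subsection{Uniqueness of the Breakaway Point}
We now go beyond Theorem~\ref{th:main} and treat the rates between those of parts (b) and (c). Suppose $f_1<\theta$. Then $\mu_{c1}<(K+1)\mu_0<\mu_{l1}$, so the cloud is the bottleneck of SM1, and $E_1$ is stable exactly for $\lambda<\mu_{c1}$. Since also $\mu_{c1}<\mu_{c2}$, we have $\mu_{c1}<\lambda_{\max}$.

\begin{theorem}[Single Breakaway Point]\label{th:unique}
In a dual-mode system with $K>1$ and $f_1<\theta$, there is a rate $\lbr\in[\lambda_1,\mu_{c1})$ such that, for $\lambda\in\ldm$,
\begin{align*}
p^*(\lambda)&=1\quad\text{if }\lambda<\lbr,\\
p^*(\lambda)&<1\quad\text{if }\lambda>\lbr .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $B$ be the set of rates in $(0,\mu_{c1})$ at which some point with $p<1$ has $T\le T_1$. A point that is stable at rate $\mu_{c1}$ has $p<1$, and its delay stays bounded as $\lambda\uparrow\mu_{c1}$, whereas $T_1\to\infty$. So $B$ is nonempty. Put $\lbr=\inf B<\mu_{c1}$. At rates up to $\lambda_1$, Lemma~\ref{lem:test}(i) applies, so $\lbr\ge\lambda_1$.

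Below $\lbr$, every point with $p<1$ is worse than $E_1$. For $\lbr<\lambda<\mu_{c1}$, we apply Lemma~\ref{lem:persist} below to a smaller rate in $B$ and obtain a point with $T<T_1$ at rate $\lambda$. Every point with $p=1$ has $T\ge T_1$ by~\eqref{eq:key}, so $p^*(\lambda)<1$. Rates $\lambda\ge\mu_{c1}$ are covered by Theorem~\ref{th:main}(c).
\end{IEEEproof}

\begin{lemma}[Persistence]\label{lem:persist}
Let $f_1<\theta$ and $0<\lambda<\lambda'<\mu_{c1}$. If an operating point with $p<1$ has $T\le T_1$ at rate $\lambda$, then the same point is stable and has $T<T_1$ at rate $\lambda'$.
\end{lemma}
\begin{IEEEproof}
At rate $\lambda$, write the local and cloud delays of the given point and of $E_1$ as
\[
x=t_{l1}+t_{l2},\quad y=t_{c1}+t_{c2},\quad
a=\frac{f_1}{L_1},\quad b=\frac{\bar f_1}{C_1}.
\]
We first show that $x$ and $y$ lie strictly between $a$ and $b$.

Since $f>f_1$, we have $x\ge f/L>a$, and~\eqref{eq:key} gives $CC_1\le KLL_1$. This forces $C<KL_1$. Otherwise $C\ge KL_1>L_1$, and $L+C=L_1+C_1$ would give $C_1>L$, whence $CC_1>KLL_1$. By~\eqref{eq:pool}, it follows that
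\[
\lambda y\ge\frac{K\mu_0}{C}-1>\frac{\mu_0}{L_1}-1=\lambda a .
\]
So $x,y>a$, and $x+y\le a+b$ then gives $x,y<b$.

Let $\delta=\lambda'-\lambda$. Since $b=1/(\mu_{c1}-\lambda)$, we have $\delta b<1$. Raising the rate by $\delta$ changes the spare capacity of a queue with work to $s_q(1-\delta t_q)$, which is positive because $t_q<b$. The point thus remains stable, and each $t_q$ becomes $h(t_q)$, where
\[
h(t)\coloneqq\frac{t}{1-\delta t}.
\]
In the same way, the delay of $E_1$ becomes $h(a)+h(b)$.

Comparing denominators gives $h(t_{l1})+h(t_{l2})\le h(x)$ and $h(t_{c1})+h(t_{c2})\le h(y)$. The function $h$ is increasing and strictly convex on $[0,b]$. Hence the delay of the given point at rate $\lambda'$ is at most
\[
h(x)+h(y)\le h(x)+h(a+b-x)<h(a)+h(b).
\]
The last step is the two-point majorization inequality~\cite{MOA}: at both $x$ and $a+b-x$, the function $h$ lies strictly below its chord over $[a,b]$.
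\end{IEEEproof}

\section{Performance Evaluation}\label{sec:example}
We illustrate the results on System~B of~\cite{JM}, with $\mu_0=1$, $K=4$, $f_1=0.05$ and $f_2=0.15$. Here $\lambda_{\max}=80/17\approx4.71$. Theorem~\ref{th:main} gives $p^*=1$ up to $\lambda_1=40/17\approx2.35$, and $p^*=0$ from $\lambda_2=40/11\approx3.64$ onward.

Between these rates, a single comparison now settles a whole range. At $\lambda=3$,
\[
T_2=\frac3{11}+\frac{17}{29}<0.86<0.88<\frac1{17}+\frac{19}{23}=T_1 .
\]
By Theorem~\ref{th:unique}, $40/17\le\lbr\le3$, and every optimal point uses SM2 at every rate in $(3,\lambda_{\max})$.

\section{Conclusion}\label{sec:conclusion}
For the static dual-mode system with a faster cloud, the assignment theorems of~\cite{JM} follow from the signs of the spare capacities and of the two factors in~\eqref{eq:key}. Neither the optimal partitions nor the tunable-mode optimum has to be computed.

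When the cloud is the bottleneck of SM1, the same inequality shows that a point which uses SM2 and is as good as exclusive SM1 spreads its delay more evenly over the servers. Its delay then grows more slowly with the load, which makes the breakaway point unique.

\appendices
\section{Optimal Resource Allocation}
For completeness, we recover~\cite[Theorem~3]{JM}. It is an instance of Kleinrock's square-root rule~\cite{Kle}.

\begin{proposition}
Let $0<f_1<f_2<1$, and fix $p$ with $L,C>0$. Put $R_l=\sqrt{w_{l1}}+\sqrt{w_{l2}}$ and $R_c=\sqrt{w_{c1}}+\sqrt{w_{c2}}$. The least delay over $\alpha,\beta$ is $R_l^2/L+R_c^2/C$, attained exactly at
\begin{align*}
\alpha^*&=\bigl(\lambda w_{l1}+L\sqrt{w_{l1}}/R_l\bigr)/\mu_0,\\
\beta^*&=\bigl(\lambda w_{c1}+C\sqrt{w_{c1}}/R_c\bigr)/(K\mu_0).
\end{align*}
\end{proposition}
\begin{IEEEproof}
Choosing $\alpha$ amounts to splitting $L$ into $s_{l1}+s_{l2}$. If $0<p<1$, stability requires both parts to be positive, and
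\[
\frac{w_{l1}}{s_{l1}}+\frac{w_{l2}}{s_{l2}}
=\frac{R_l^2}{L}
+\frac{\bigl(s_{l2}\sqrt{w_{l1}}-s_{l1}\sqrt{w_{l2}}\bigr)^2}{s_{l1}s_{l2}L}.
\]
The square vanishes exactly when $s_{l1}=L\sqrt{w_{l1}}/R_l$. If $p\in\{0,1\}$, the only local queue with work should receive all of $L$, which agrees with this formula. The same argument applies to the cloud server.
\end{IEEEproof}

\end{document}
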